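\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Pp}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\epsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Optimal Tails for Distribution Estimation\\ in Kullback-Leibler Divergence over Every Convex Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every convex class of distributions we determine, up to absolute constants, which tail bounds an estimator can satisfy in Kullback-Leibler divergence. We make no assumption on dimension, entropy, supports or density ratios. A tail bound is achievable exactly when it respects the minimax rate at constant confidence and a geometric condition that originates in weak hypothesis testing. In particular, the minimax rate at sample size $n$ and error probability $\delta$ is always of order $R_n+\omega(\ln(1/\delta)/n)$. Here $R_n$ is the minimax risk in expectation, and $\omega(\eps)$ is the largest information radius of a Hellinger ball of squared radius $\eps$ in the class. We also find the cost of not knowing $\delta$. A single estimator attains this rate for all $\delta$, up to an extra term $\eps\ln(e+\eps/R_n)$ with $\eps=\ln(1/\delta)/n$, and this term cannot be avoided if two members of the class have different null sets. These results explain the recently discovered term $\ln(K)\ln(1/\delta)/n$ for distributions on $K$ symbols. They also give new optimal rates, both for mixtures of $K$ arbitrary densities with $\delta$ unknown and for monotone densities, where the cost of confidence contains an iterated logarithm.
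\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $X_1,\ldots,X_n$ are drawn independently from an unknown member $P$ of a known class $\cP$. We want an estimate $\hat Q$, not necessarily in $\cP$, for which the Kullback-Leibler (KL) divergence
\[
\KL(P\|\hat Q)=\int \ln\frac{\mathrm dP}{\mathrm d\hat Q}\,\mathrm dP
\]
is small. Classical theory studies the minimax risk $R_n=\inf_{\hat Q}\sup_{P\in\cP}\E\KL(P\|\hat Q)$. We study the tails of the loss, and in particular the smallest bound $r_n^*(\delta)$ that some estimator meets with probability at least $1-\delta$ for all $P\in\cP$.

For metric losses, the high-probability rate is often the minimax risk plus a term that comes from testing two hypotheses; \citet{ma2024} give many examples. KL divergence behaves differently, even when $\cP$ is the simplex of all distributions on $K$ symbols. In that case two hypotheses suggest the rate $(K+\ln(1/\delta))/n$, but for $n\ge K\vee\ln(1/\delta)$ the truth is
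\begin{equation}\label{eq:simplex}
r_n^*(\delta)\asymp\frac{K+\ln(K)\ln(1/\delta)}{n}.
\end{equation}
This was proved by \citet{hoeven2025} up to a factor $\ln\ln K$ on the first term, and independently in full by \citet{mourtada2025}. The former trace the extra $\ln K$ to what they call \emph{weak hypothesis testing}: if the data cannot rule out any member of a family of distributions, then the estimator must pay the information radius of the whole family. Both papers also find that \eqref{eq:simplex} requires the estimator to know $\delta$. \citet{mourtada2025} shows that otherwise the best confidence term is $\ln(1/\delta)\ln\ln(1/\delta)/n$. Most recently, \citet{compton2026} used ratio covers of convex sets to extend \eqref{eq:simplex} to mixtures of $K$ known densities, in the worst case over those densities.

These results are expressed through the number of parameters. They do not give the rate for a particular mixture model or for a nonparametric class. They also leave open whether weak testing is the only reason why confidence is expensive in KL divergence. We show that for convex classes it is.

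\paragraph{Main Results}
Let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance, and let $r_n=r_n^*(1/10)$ be the minimax rate at constant confidence. Call a non-decreasing function $\rho:[1,\infty)\to[0,\infty]$ \emph{achievable} if one estimator $\hat Q$ satisfies
\[
P^n\big(\KL(P\|\hat Q)>\rho(t)\big)\le e^{-t}\qquad\text{for all $P\in\cP$ and all $t\ge1$.}
\]
A guarantee for a single $\delta$ is the case in which $\rho$ is constant up to $\ln(1/\delta)$ and infinite afterwards. Consider the following two conditions.
\begin{itemize}
\item[(A)] $\rho(1)\ge r_n$.
\item[(B)] For every $P_0\in\cP$ there is a distribution $Q_{P_0}$ such that
\[
\KL(P\|Q_{P_0})\le\rho\big(1\vee nH^2(P,P_0)\big)\qquad\text{for all }P\in\cP.
\]
\end{itemize}
Condition (B) involves no data and no estimation. It asks for one answer that is acceptable for every $P$ that a sample from $P_0$ would fail to rule out at the relevant confidence level.

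\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every convex class $\cP$ on a standard Borel space, every $n\ge1$ and every non-decreasing $\rho$. If $\rho$ satisfies (A) and (B), then $t\mapsto C\rho(Ct)$ is achievable. If $\rho$ is achievable, then $t\mapsto C\rho(Ct)$ satisfies (A) and (B).
\end{theorem}

For a single confidence level, (B) is captured by the \emph{weak testing modulus}
\begin{equation}\label{eq:omega}
\omega(\eps)=\sup_{P_0\in\cP}\ \inf_Q\ \sup\big\{\KL(P\|Q):P\in\cP,\ H^2(P,P_0)\le\eps\big\}.
\end{equation}
For every convex class, every $n$ and every $\delta\le e^{-3}$, we obtain
\begin{equation}\label{eq:quantile}
r_n^*(\delta)\asymp R_n+\omega\Big(\frac{\ln(1/\delta)}{n}\Big)
\end{equation}
with absolute constants (Corollary~\ref{cor:quantile}). So whenever the rate in expectation is known, finding the rate with high probability is a deterministic calculation. For the simplex, $\omega(\eps)\asymp\eps\ln K$ when $\eps\le1$, which gives \eqref{eq:simplex}.

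If $\delta$ is not given, there is still one estimator for which, for every $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:free}
\KL(P\|\hat Q)\le C\Big(R_n+\omega\Big(\frac tn\Big)+\frac tn\ln\Big(e+\frac{t}{nR_n}\Big)\Big).
\end{equation}
If the members of $\cP$ are not all mutually absolutely continuous, then the last term is necessary for $3\le t\le n$, for every estimator that has the optimal rate at constant confidence (Corollaries~\ref{cor:free} and~\ref{cor:freeLB}).

We work out two examples. For mixtures of $K$ arbitrary densities, \eqref{eq:free} is at most of order $(K+t\ln(et))/n$. To our knowledge this was known only for the simplex. For bounded decreasing densities on $[0,1]$, \eqref{eq:quantile} is of order $n^{-2/3}+\frac tn\ln(e\ln\frac{en}t)$, where $t=\ln(1/\delta)$.

The difficulty lies in the upper bound, which has to keep the two terms of \eqref{eq:quantile} apart. On the simplex, splitting the sample into $t$ blocks gives only $Kt/n$, and smoothing over a Hellinger confidence ball gives only $(K+t)\ln(K)/n$. We instead view an unlucky sample as data from a tilted distribution. We then show that a Bayesian who sees such data gains little from an additional, untilted sample. The tilt leaves a part of $P$ with mass $O(t/n)$ uncontrolled, and an averaging argument shows that this part costs only $\omega(t/n)$.

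\paragraph{Further Related Work}
Entropy bounds for $R_n$ are due to \citet{yang1999}, and \citet{shrotriya2022} determine its order for convex classes of densities that are bounded above and below. We treat $R_n$ as given. For a real linear functional on a convex class, a two-point Hellinger modulus determines the rate at every confidence level \citep{donoho1991,juditsky2009}. The modulus \eqref{eq:omega} is a many-point analogue, and it is essentially the constrained decision-estimation coefficient of \citet{foster2023} for a problem without interaction. The upper bounds on sample complexity in that literature are products of a term given by this coefficient and an estimation complexity \citep{chen2024}, whereas \eqref{eq:quantile} is a sum. General lower bounds on minimax quantiles are developed by \citet{ma2024} and \citet{esposito2026}.

Our proofs borrow several ideas. Conditioning on a bad event and applying the chain rule goes back to \citet{marton1986}. Combining a minimax theorem with an information budget follows \citet{russo2016} and \citet{lattimore2019}. Lemma~\ref{lem:average} uses Maurey's empirical method \citep{pisier1981}. To combine confidence levels we intersect confidence sets, as in \citet{lepskii1990} and \citet{devroye2016}.

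\paragraph{Outline}
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorem~\ref{thm:main} and their corollaries. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} concludes. Three elementary lemmas are proved in Appendix~\ref{app:aux}.

\paragraph{Notation}
Convex means closed under finite mixtures, and estimators may be randomized. Formally,
\[
r_n^*(\delta)=\inf\Big\{r:\ \sup_{P\in\cP}P^n\big(\KL(P\|\hat Q)>r\big)\le\delta\text{ for some }\hat Q\Big\}.
\]
We write $D=\sup_{P,P'\in\cP}H^2(P,P')\le2$. Lower-case letters denote densities with respect to any measure that dominates the distributions at hand. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We often use that $H^2\le\KL$, that both are jointly convex, and that a random distribution $P$ with mean $\bar P$ satisfies
\begin{equation}\label{eq:comp}
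\E\KL(P\|Q)=\E\KL(P\|\bar P)+\KL(\bar P\|Q)\qquad\text{for every fixed }Q.
\end{equation}
Every standard Borel space is isomorphic to a compact metric space. We may therefore assume that the set of all distributions is weakly compact and metrizable, with $\KL$ and $H^2$ lower semicontinuous. In particular, the infimum in \eqref{eq:omega} is attained.

\section{Upper Bounds}\label{sec:upper}

We first treat a single confidence level. The second estimator in the next theorem has a smaller error in Hellinger distance, which we will need in order to combine levels.

\begin{theorem}\label{thm:fixed}
Let $\cP$ be convex, let $t\ge1$, let $r\ge r_n$ be positive, and put $s=r+\omega(t/n)$. There are estimators $\hat Q$ and $\tilde Q$ such that, for every $P\in\cP$, each of the bounds
\[
\KL(P\|\hat Q)\le Cs,\qquad H^2(P,\tilde Q)\le C\Big(\frac tn+r^{1/4}s^{3/4}\Big)
\]
holds with probability at least $1-e^{-t}$.
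\end{theorem}

From this we derive the first half of Theorem~\ref{thm:main}, and then an explicit bound that holds at all levels.

\begin{theorem}\label{thm:suff}
If $\cP$ is convex and $\rho$ satisfies (A) and (B), then $t\mapsto C\rho(Ct)$ is achievable.
\end{theorem}

\begin{corollary}\label{cor:free}
Let $\cP$ be convex, let $r\ge r_n$ be positive, and put $\eps_t=\min\{t/n,D\}$. Then
\[
\rho(t)=C\big(r+\omega(\eps_t)+\eps_t\ln(e+\eps_t/r)\big)
\]
is achievable.
\end{corollary}

Markov's inequality gives $r_n\le10R_n$, so the choice $r=10R_n$ yields \eqref{eq:free}.

The proofs separate the KL divergence into a Hellinger part and a part that comes from large density ratios. For integrable $f,g\ge0$, define
\[
T(f\|g)=\int f\ln_+\frac{f}{eg},\qquad\text{where }\ln_+=\max\{\ln,0\}.
\]
This functional is increasing in $f$ and decreasing in $g$. It is also positively homogeneous and jointly convex, because the integrand is the perspective of the convex function $x\ln_+(x/e)$. Together with the definition, this gives, for $a\ge1$,
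\begin{equation}\label{eq:T}
\begin{gathered}
T(f_1+f_2\|g_1+g_2)\le T(f_1\|g_1)+T(f_2\|g_2),\\
\sum_kT(f_k\|g)\le T\Big(\sum_kf_k\Big\|g\Big),\qquad T(f\|g)\le T(f\|ag)+\ln(a)\int f .
\end{gathered}
\end{equation}
The next lemma is a variant of the usual comparison between $\KL$ and $H^2$ under bounded ratios \citep{birge1998}.

\begin{lemma}\label{lem:compare}
For distributions $P,Q$ and $a\ge1$,
\begin{equation}\label{eq:split}
T(p\|q)\le\KL(P\|Q)\le T(p\|aq)+8\ln(ea)H^2(P,Q).
\end{equation}
Consequently, if $P\le aP'$ and $Q'\le bQ$ for distributions $P',Q'$ and $a,b\ge1$, then
\begin{equation}\label{eq:dom}
\KL(P\|Q)\le a\KL(P'\|Q')+8\ln(eab)H^2(P,Q).
\end{equation}
\end{lemma}

We will use $8\ln(2e)\le14$ and $8\ln(4e)\le20$. Convexity also makes the modulus regular.

\begin{lemma}\label{lem:omega}
If $\cP$ is convex, then $\omega(\eps)\ge\frac14\min\{\eps,D\}$, and $\omega(a\eps)\le(2a)^8\omega(\eps)$ for all $a\ge1$.
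\end{lemma}

The third lemma recovers an estimate of $P$ from an estimate of a diluted version of $P$.

\begin{lemma}\label{lem:undo}
Fix a distribution $S$ and write $P^{(x)}=xP+(1-x)S$. For all distributions $P,Q$ and all $\lambda,\beta\in(0,\frac12]$,
\[
\KL\big(P\|Q^{(1-\beta)}\big)\le\frac{30}{\lambda^2\beta}\KL\big(P^{(\lambda)}\|Q^{(\lambda)}\big)+28\beta\KL(P\|S).
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:aux}. By Lemma~\ref{lem:omega}, $\omega$ is either finite everywhere or infinite at every $\eps>0$. In the second case the upper bounds are vacuous, so in the rest of this section we assume $\omega(2)<\infty$. Then $\cP$ is dominated by a single distribution, and hence separable in Hellinger distance.

\subsection{Reduction to Tilted Priors}

A \emph{$t$-tilted prior} on $m$ observations is a random variable $\Theta=(P,\nu)$ with finitely many values, where $P\in\cP$ and $\nu$ is a probability distribution with $\nu\le e^tP^m$. Given $\Theta$, the observations have joint law $\nu$, so they need not be independent.

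\begin{lemma}\label{lem:tilt}
Let $\ell$ be either $\KL$ or $H^2$. Suppose that for every $t$-tilted prior on $m$ observations there is an estimator with $\Pp(\ell(P,\hat Q)>R)\le1/4$. Then there is an estimator with $P^m(\ell(P,\hat Q)>127R)\le e^{-t}$ for all $P\in\cP$.
\end{lemma}

\begin{proof}
We use the minimax theorem of decision theory \citep{lecam1986,strasser1985} in the following form. Suppose that an experiment is dominated, that its action space is compact and metrizable, and that its loss is bounded and lower semicontinuous in the action. If every finitely supported prior has Bayes risk at most $v$, then some Markov kernel has risk at most $v$ at every parameter.

Apply this to the parameters $(P,\nu)$ and the loss $\mathbf 1\{\ell(P,Q)>R\}$, and let $x\mapsto\kappa_x$ be the resulting kernel. Fix $P$, and put $\Gamma=\{Q:\ell(P,Q)\le R\}$ and $B=\{x:\kappa_x(\Gamma)<3/4\}$. Then $P^m(B)<e^{-t}$, since otherwise $(P,P^m(\cdot\mid B))$ would be a parameter with risk above $1/4$.

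It remains to turn $\kappa_x$ into one distribution without knowing $P$. Define
\[
G_x=\big\{Q:\ \kappa_x\{Q':H^2(Q,Q')\le4R\}>1/2\big\},
\]
and let $\hat Q(x)$ be the mean of $\kappa_x(\cdot\mid G_x)$, or any fixed distribution if $\kappa_x(G_x)=0$. Suppose $x\notin B$. By the triangle inequality, $\Gamma\subset G_x$, and every $Q\in G_x$ has $H^2(P,Q)\le9R$. Hence $H^2(P,\hat Q)\le9R$, which settles the case $\ell=H^2$. If $\ell=\KL$, then the mean $Q'$ of $\kappa_x(\cdot\mid\Gamma)$ satisfies $\KL(P\|Q')\le R$ and $Q'\le2\hat Q$. So \eqref{eq:dom} gives $\KL(P\|\hat Q)\le R+14\cdot9R=127R$.
\end{proof}

Under a fixed tilted prior, the actions produce only finitely many different vectors of zero-one losses. When we verify the hypothesis of the lemma, we may therefore choose the action separately for each value of the data, with no concern for measurability.

\subsection{The Cost of a Small Uncontrolled Part}

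The next lemma separates the two terms in \eqref{eq:quantile}. It concerns distributions that are spread over a ball of size $\sigma$, but it evaluates the modulus at the possibly much smaller value $\eps$.

\begin{lemma}\label{lem:average}
Let $\cP$ be convex, let $0<\eps\le\sigma$, and let $Q$ be a fixed distribution. Let $(P,P')$ be a random pair of distributions, with jointly measurable densities, such that almost surely
\[
P\in\cP,\qquad H^2(P,P')\le\eps,\qquad\KL(P'\|Q)\le\sigma.
\]
Then there is a fixed $Q^*$ such that $\KL(P\|Q^*)\le C(\sigma+\omega(\eps))$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
The idea is that an average of $e^{O(\sigma/\eps)}$ independent copies of $P$ falls in a ball of size $O(\eps)$, while it retains the very large density ratios of each copy.

\emph{Truncation.} Let $v=(p-2p')_+$. Since $(\sqrt p-\sqrt{p'})^2-(p/2-p')=\frac12(\sqrt p-2\sqrt{p'})^2\ge0$, we have $\int v\le2\eps$. Put $V=2e^{1+\sigma/\eps}$ and $f=\min\{p,Vq\}$. Because $T(p'\|q)\le\sigma$, the set $\{2p'>Vq\}$ has $P'$-probability at most $\eps$. Therefore
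\begin{equation}\label{eq:trunc}
\int(p-f)\le\int v+\int(2p'-Vq)_+\le4\eps .
\end{equation}
We also have $H^2(f,q)\le H^2(p,q)\le4\sigma$, where $H^2$ is extended to non-negative functions by the same formula.

\emph{Averaging.} Let $\bar f=\E f$ and $\Delta=\E(\sqrt f-\sqrt q)^2$. We claim that $\Var f\le16V\bar f\Delta$ pointwise. Where $\bar f\ge q/4$, this follows from $\Var f\le\E(f-q)^2\le4Vq\Delta$. Where $\bar f<q/4$, it follows from $\Var f\le Vq\bar f$ and $\Delta\ge(\sqrt q-\bar f^{1/2})^2\ge q/4$.

Take $M=\lceil6400V\sigma/\eps\rceil$ independent copies $(p_k,f_k)$ of $(p,f)$, with averages $\tilde p$ and $\tilde f$. Note that $\ln M\le C\sigma/\eps$. By the claim,
\[
\E H^2(\tilde f,\bar f)\le\int_{\bar f>0}\frac{\Var f}{M\bar f}\le\frac{64V\sigma}{M}\le\frac{\eps}{100}.
\]
Together with \eqref{eq:trunc}, this shows that, with probability at least $0.99$,
\[
H^2(\tilde p,\bar f)\le H^2(\tilde f,\bar f)+\int(\tilde p-\tilde f)\le5\eps .
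\]
By convexity, $\tilde P\in\cP$. Any two members of $\cP$ within squared distance $5\eps$ of $\bar f$ are within squared distance $20\eps$ of each other. Hence there is a fixed $Q_0$ such that $\KL(\tilde P\|Q_0)\le w:=\omega(20\eps)$ with probability at least $0.99$. Since $H^2(\tilde P,Q)\le4\sigma$ almost surely, it follows that $H^2(Q_0,Q)\le2w+8\sigma$.

\emph{Back to one copy.} On the event $\KL(\tilde P\|Q_0)\le w$, \eqref{eq:T} gives
\[
\frac1M\sum_{k=1}^MT(p_k\|Mq_0)=\sum_{k=1}^MT(p_k/M\|q_0)\le T(\tilde p\|q_0)\le w.
\]
On this event, at most a fraction $0.01$ of the terms $T(p_k\|Mq_0)$ exceed $100w$. Taking the expectation of this fraction, we get $\Pp(T(p\|Mq_0)>100w)\le0.02$.

Let $Q^*=(Q+Q_0)/2$. Using $p\le2p'+v$, $v\le p$ and \eqref{eq:T}, we find that, with probability at least $0.98$,
\[
T(p\|4q^*)\le T(2p'\|2q)+T(v\|q_0)\le2\sigma+T(p\|Mq_0)+2\eps\ln M\le C(\sigma+w).
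\]
Moreover, $H^2(P,Q^*)\le C(\sigma+w)$. Now apply \eqref{eq:split} with $a=4$, and use $w\le C\omega(\eps)$ from Lemma~\ref{lem:omega}.
\end{proof}

\subsection{One Refinement Step}

We now use an estimator with constant confidence to improve an estimator with high confidence. The former is never run on the actual data.

\begin{lemma}\label{lem:step}
Let $\cP$ be convex, $m\ge1$, $t\ge1$, $r>r_n$, $s>r_m^*(e^{-t}/50)$ and $\lambda,\beta\in(0,\frac12]$. Put
\[
u=\frac{r}{\lambda^2\beta}+\beta s+\frac{n\lambda s+t}{m}.
\]
There are estimators $\hat Q$ and $\tilde Q$ based on $2m$ observations such that, for every $P\in\cP$, each of the bounds $\KL(P\|\hat Q)\le C(u+\omega(t/m))$ and $H^2(P,\tilde Q)\le Cu$ holds with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:tilt}. Fix a $t$-tilted prior $\Theta=(P,\nu)$ on $2m$ observations.

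\emph{Step 1: a rough estimate inside $\cP$.} Let $\hat Q_1$ be computed from the first $m$ observations by an estimator that guarantees error $s$ with failure probability $e^{-t}/50$ on independent data. For $i\ge m$, let $\cF_i$ be generated by $\hat Q_1,X_1,\ldots,X_i$. Because $\nu\le e^tP^{2m}$, the event $G_0=\{\KL(P\|\hat Q_1)\le s\}$ has probability at least $0.98$.

Let $S$ be the posterior mean of $P$ given $\cF_m$ and the event $G_0$. If $G_0$ has posterior probability zero, let $S$ be a fixed member of $\cP$. Then $S$ is $\cF_m$-measurable and lies in $\cP$. By \eqref{eq:comp}, $\E[\KL(P\|S)\mathbf 1_{G_0}]\le s$. Hence $G_1=\{\KL(P\|S)\le50s\}$ has probability at least $0.96$.

\emph{Step 2: a hint.} The following variables are used only in the analysis. Let $P^{(\lambda)}=\lambda P+(1-\lambda)S$, which lies in $\cP$. Given $(\Theta,\cF_m)$, and independently of the remaining observations, draw a sample $Y$ from $(P^{(\lambda)})^n$ if $G_1$ holds, and from $S^n$ otherwise. Apply to $Y$ an estimator that guarantees error $r$ with failure probability $1/10$, and call its output $A$. Define
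\[
G=G_1\cap\{\KL(P^{(\lambda)}\|A)\le r\},\qquad W=(A,\mathbf 1_G).
\]
Then $\Pp(G)\ge0.86$. On $G_1$, convexity gives $\KL(P^{(\lambda)}\|S)\le50\lambda s$. Comparing the conditional law of $Y$ with $S^n$, we can therefore bound the conditional mutual information by
\[
I(W;\Theta\mid\cF_m)\le I(Y;\Theta\mid\cF_m)+\ln2\le50n\lambda s+\ln2=:b .
\]

\emph{Step 3: a time at which the hint hardly matters.} For $m<i\le2m$, let $N_i$, $N_i^W$ and $N_i^\Theta$ be the conditional laws of $X_i$ given $\cF_{i-1}$, given $(\cF_{i-1},W)$ and given $(\cF_{i-1},\Theta)$, respectively. Let $\bar P_i=\E[P\mid\cF_{i-1},W]$, which lies in $\cP$. The conditional independence in Step~2 implies that $N_i^W=\E[N_i^\Theta\mid\cF_{i-1},W]$. By the chain rule, data processing and convexity,
\begin{align*}
\sum_i\E\KL(N_i^W\|N_i)&=I(W;X_{m+1},\ldots,X_{2m}\mid\cF_m)\le b,\\
\sum_i\E\KL(N_i^W\|\bar P_i)&\le\sum_i\E\KL(N_i^\Theta\|P)\le\E\KL(\nu\|P^{2m})\le t.
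\end{align*}
So there is an index $i$ at which the summands on the left are at most $2b/m$ and $2t/m$. Fix this $i$. By Markov's inequality, the event
\[
E=\big\{\KL(N_i^W\|N_i)\le\sigma,\ H^2(\bar P_i,N_i^W)\le\eps\big\},\qquad\sigma=\frac{200(b+t)}m,\quad\eps=\frac{200t}m,
\]
has probability at least $0.98$. We have $\eps\le\sigma\le Cu$, and both $E$ and $G$ are determined by $(\cF_{i-1},W)$.

\emph{Step 4: with the hint, the posterior is concentrated.} Write $\E'$ for expectation given $(\cF_{i-1},W)$. On $G$, \eqref{eq:comp} gives $\E'\KL(P^{(\lambda)}\|\bar P_i^{(\lambda)})\le\E'\KL(P^{(\lambda)}\|A)\le r$. By \eqref{eq:comp} again and Lemma~\ref{lem:undo}, on $G$,
\begin{equation}\label{eq:posterior}
\E'\KL(P\|\bar P_i)\le\E'\KL\big(P\|\bar P_i^{(1-\beta)}\big)\le\frac{30r}{\lambda^2\beta}+1400\beta s\le Cu .
\end{equation}

\emph{Step 5: estimates without the hint.} For the Hellinger loss, output $N_i$. On $G\cap E$, the triangle inequality and \eqref{eq:posterior} give $\E'H^2(P,N_i)\le Cu$. Hence $H^2(P,N_i)>20Cu$ has probability at most $0.14+0.02+0.05<1/4$.

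For the KL loss, fix the values of $\hat Q_1,X_1,\ldots,X_{i-1}$. Then $N_i$ is fixed, while $\bar P_i$ and $N_i^W$ are mixtures of finitely many fixed distributions with random weights. If $E$ has positive conditional probability, apply Lemma~\ref{lem:average} to the conditional law of $(\bar P_i,N_i^W)$ given $E$, with $Q=N_i$. This yields a distribution $Q^*$ that does not depend on $W$ and satisfies $\KL(\bar P_i\|Q^*)\le C(\sigma+\omega(\eps))$, except on an event of total probability at most $0.04$. Where this bound and $G$ both hold, \eqref{eq:comp}, \eqref{eq:posterior} and Lemma~\ref{lem:omega} give
\[
\E'\KL(P\|Q^*)\le C(u+\omega(t/m)).
\]
The loss exceeds $20$ times this value with probability at most $0.14+0.04+0.05<1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

If $t/n\ge D$, no data are needed: one distribution is within KL divergence $\omega(t/n)$ of all of $\cP$, and any member of $\cP$ can serve as $\tilde Q$. So assume $t/n<D$. Then $t/n\le4\omega(t/n)$ by Lemma~\ref{lem:omega}.

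For $0\le j\le J=\lfloor\log_2n\rfloor$, put
\[
m_j=\lfloor n/2^j\rfloor,\qquad t_j=t+j\ln50,\qquad f_j=r^*_{m_j}(e^{-t_j})\le\omega(2).
\]
For $j<J$ we have $m_j\ge2m_{j+1}$, $n/m_{j+1}\le2^{j+2}$ and $t_j/m_{j+1}\le4\cdot10^jt/n$. Apply Lemma~\ref{lem:step} at level $t_j$, with $m=m_{j+1}$ and $\lambda=\beta m/n$, and let its parameters $r$ and $s$ decrease to $r_n$ and $f_{j+1}$. By Lemma~\ref{lem:omega}, this gives
\[
f_j\le C_1\beta f_{j+1}+C_1\beta^{-3}10^{8j}s
\]
for every $\beta\in(0,\frac12]$, where $s$ is as in the theorem and $C_1\ge1$ is an absolute constant. Since $2\le4\cdot10^Jt/n$, we also have $f_J\le\omega(2)\le C10^{8J}s$. Choose $\beta=10^{-8}/(2C_1)$. Backward induction then shows that $f_j\le C10^{8j}s$ for all $j$. The case $j=0$ is the KL bound.

The Hellinger bound is trivial if $n=1$. Otherwise, apply Lemma~\ref{lem:step} once more, at level $t$ and with $m=m_1$. Use $2r$ in place of $r$, a constant multiple of $s$ that exceeds $f_1$ in place of $s$, and $\lambda=\beta=\frac12(r/s)^{1/4}$. Then $u\le C(r^{1/4}s^{3/4}+t/n)$. \qed

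\subsection{Proof of Theorem~\ref{thm:suff}}

Let $r=\rho(1)$, which we may assume to be finite. Condition (B) implies that $\omega(t/n)\le\rho(t)$ for $t\ge1$. If $nD\le1$, then any $Q_{P_0}$ has loss at most $r$ on all of $\cP$, and we are done. So assume $nD>1$. Then $r\ge\omega(1/n)>0$.

Let $t_j=2^j$, and let $J$ be the first index with $t_J\ge nD$. For $0\le j\le J$, put
\[
s_j=r+\omega(t_j/n),\qquad h_j=\frac{t_j}n+r^{1/4}s_j^{3/4}.
\]
Since $t_j/n\le2D$, Lemma~\ref{lem:omega} gives $t_j/n\le8s_j$. Hence
\begin{equation}\label{eq:levels}
r\le h_j\le9s_j\le18\rho(t_j).
\end{equation}
By (A), Theorem~\ref{thm:fixed} applies with this $r$. Let $\hat Q_j$ and $\tilde Q_j$ be its estimators at level $t_j$, all computed from the same sample, and let $C_0$ be its constant. The event
\[
E_j=\big\{\KL(P\|\hat Q_i)\le C_0s_i\text{ and }H^2(P,\tilde Q_i)\le C_0h_i\text{ for all }j\le i\le J\big\}
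\]
has probability at least $1-2\sum_{i\ge j}e^{-t_i}\ge1-4e^{-t_j}$.

\emph{The estimator.} Fix a Hellinger-dense sequence in $\cP$. Let $\hat\jmath\in\{0,\ldots,J+1\}$ be the smallest index for which some member $P_0$ of the sequence satisfies $H^2(P_0,\tilde Q_i)\le2C_0h_i$ for all $\hat\jmath\le i\le J$. Let $\hat P_0$ be the first such member. On $E_j$ we have $\hat\jmath\le j$, and therefore
\begin{equation}\label{eq:lepski}
H^2(P,\hat P_0)\le6C_0h_j .
\end{equation}
For $k\ge1$, let $i_k$ be the largest $i\le J$ with $s_i\le2^kr$. It exists because $s_0\le2r$. Put $Q'_k=\hat Q_{i_k}$ if $H^2(\hat Q_{i_k},\hat P_0)\le110C_02^kr$, and $Q'_k=\hat P_0$ otherwise. With $Q_{\hat P_0}$ as in (B), our estimator is
\[
\hat Q=\frac12Q_{\hat P_0}+\frac32\sum_{k\ge1}4^{-k}Q'_k .
\]
By convexity, $H^2(\hat Q,\hat P_0)\le Cr$ always holds. So on $E_j$ we have $H^2(P,\hat Q)\le Ch_j$.

\emph{The loss on $E_j$.} Suppose first that $r^{1/4}s_j^{3/4}\le t_j/n$. Then \eqref{eq:lepski} gives $nH^2(P,\hat P_0)\le Ct_j$. By \eqref{eq:dom}, (B) and \eqref{eq:levels},
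\[
\KL(P\|\hat Q)\le\KL(P\|Q_{\hat P_0})+14H^2(P,\hat Q)\le C\rho(Ct_j).
\]
Suppose instead that $r^{1/4}s_j^{3/4}>t_j/n$. Let $k\ge1$ be minimal with $s_j\le2^kr$. Then $i_k\ge j$, $2^kr\le2s_j$ and $h_j\le2\cdot2^{3k/4}r$. On $E_j$,
\[
H^2(\hat Q_{i_k},\hat P_0)\le2C_0s_{i_k}+12C_0h_j\le110C_02^kr,
\]
so $Q'_k=\hat Q_{i_k}$. Since $Q_k'\le4^k\hat Q$, \eqref{eq:dom} gives
\[
\KL(P\|\hat Q)\le C_02^kr+Ck\,2^{3k/4}r\le C2^kr\le C\rho(t_j).
\]

\emph{All levels.} Given $t\ge1$, let $j$ be minimal with $t_j\ge t+\ln4$, so that $t_j\le5t$. If $j\le J$, then the bounds above hold with probability at least $1-e^{-t}$. If $j>J$, then $nD\le t_J\le5t$, and \eqref{eq:dom}, (B) and $D\le8s_J$ give the deterministic bound
\[
\KL(P\|\hat Q)\le\rho(t_J)+C(D+r)\le C\rho(5t).
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:free}}

Condition (A) is clear, so we verify (B). Fix $P_0$. For $k\ge0$, the set $\{P\in\cP:\omega(H^2(P,P_0))\le2^kr\}$ is a nested union of Hellinger balls around $P_0$, each with information radius at most $2^kr$. By compactness, some $Q_k$ satisfies $\KL(P\|Q_k)\le2^kr$ on the whole set. Let $Q=\frac34\sum_{k\ge0}4^{-k}Q_k$. Then $H^2(P_0,Q)\le2r$.

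Given $P\ne P_0$ in $\cP$, let $\eps=H^2(P,P_0)$, and let $k\ge0$ be minimal with $\omega(\eps)\le2^kr$. By \eqref{eq:dom},
\[
\KL(P\|Q)\le2^kr+C(k+1)(\eps+r)\le C\Big(r+\omega(\eps)+\eps\ln\Big(e+\frac{\omega(\eps)}r\Big)\Big).
\]
The last term satisfies
\[
\eps\ln\Big(e+\frac{\omega(\eps)}r\Big)\le\eps\ln\Big(e+\frac{\omega(\eps)}\eps\Big)+\eps\ln\Big(e+\frac\eps r\Big)\le\omega(\eps)+2\eps\ln\Big(e+\frac\eps r\Big).
\]
So (B) holds for the stated $\rho$. Now apply Theorem~\ref{thm:suff}. By Lemma~\ref{lem:omega}, $\rho(Ct)$ is at most a constant multiple of $\rho(t)$. \qed

\section{Lower Bounds}\label{sec:lower}

The weak testing argument of \citet{hoeven2025} examines the output of the estimator on one sample that has probability above $\delta$ under every hypothesis. A general class has no such sample, so we average the outputs over samples from $P_0$. This proves the second half of Theorem~\ref{thm:main}.

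\begin{theorem}\label{thm:nec}
If $\cP$ is convex and $\rho$ is achievable, then $t\mapsto1700\rho(3t)$ satisfies (A) and (B).
\end{theorem}

\begin{proof}
Condition (A) holds because $e^{-3}<1/10$. For (B), fix $P_0$, and let $\kappa$ be the law of the estimator under $P_0^n$. The set $\Gamma=\{Q:\KL(P_0\|Q)\le\rho(3)\}$ has $\kappa(\Gamma)\ge0.95$. Let $Q_{P_0}$ be the mean of $\kappa(\cdot\mid\Gamma)$. Then $H^2(P_0,Q_{P_0})\le\rho(3)$.

Take any $P\in\cP$, and put $t=1\vee nH^2(P,P_0)$ and $P'=(P+P_0)/2\in\cP$. Then
\[
\chi^2(P_0\|P')=\frac12\int\frac{(p-p_0)^2}{p+p_0}\le H^2(P,P_0)\le\frac tn .
\]
By the Cauchy-Schwarz inequality, an event that has probability at most $e^{-3t}$ under $(P')^n$ has probability at most $\sqrt{(1+t/n)^ne^{-3t}}\le e^{-1}$ under $P_0^n$. Hence $\Gamma'=\{Q\in\Gamma:\KL(P'\|Q)\le\rho(3t)\}$ has $\kappa(\Gamma')\ge1/2$. The mean $Q'$ of $\kappa(\cdot\mid\Gamma')$ therefore satisfies
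\[
Q'\le2Q_{P_0},\qquad\KL(P'\|Q')\le\rho(3t),\qquad\KL(P_0\|Q')\le\rho(3t).
\]
In particular, $H^2(P',P_0)\le4\rho(3t)$. Since $|\sqrt p-\sqrt{p_0}|\le4|\sqrt{p'}-\sqrt{p_0}|$, we get $H^2(P,P_0)\le64\rho(3t)$, and so $H^2(P,Q_{P_0})\le81\rho(3t)$. Finally, \eqref{eq:dom} with $a=b=2$ gives $\KL(P\|Q_{P_0})\le(2+20\cdot81)\rho(3t)$.
\end{proof}

\subsection{Known Confidence Level}

\begin{corollary}\label{cor:quantile}
For every convex $\cP$, every $n\ge1$ and every $t\ge3$,
\[
r_n^*(e^{-t})\asymp r_n+\omega(t/n)\asymp R_n+\omega(t/n),
\]
with absolute constants.
\end{corollary}

\begin{proof}
For $R>r_n^*(e^{-t})$, the function that equals $R$ on $[1,t]$ and $\infty$ afterwards is achievable. So Theorem~\ref{thm:nec} gives $\omega(t/(3n))\le1700R$, and clearly $r_n\le R$. Together with Lemma~\ref{lem:omega} and Theorem~\ref{thm:fixed}, this proves the first equivalence.

For the second, recall that $r_n\le10R_n$. Conversely, let $r=r_n+\omega(1/n)$. We may assume that $r$ is finite, and it is positive unless $\cP$ is a single point. By Lemma~\ref{lem:omega}, the function in Corollary~\ref{cor:free} satisfies $\rho(x)\le Cx^9r$ for all $x\ge1$. Integrating the tail gives $R_n\le Cr$.
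\end{proof}

\subsection{Unknown Confidence Level}

The next corollary extends the lower bounds of \citet{hoeven2025} and \citet{mourtada2025} for estimators that do not know $\delta$. It uses the same construction with a rare outcome.

\begin{corollary}\label{cor:freeLB}
Let $\cP$ be convex, and suppose that $P_0(A)=0$ and $P_1(A)=a>0$ for some $P_0,P_1\in\cP$ and some set $A$. If $\rho$ is achievable and $\rho(3)\le r$, then
\[
\rho(t)\ge c_a\Big(R_n+\omega\Big(\frac tn\Big)+\frac tn\ln\Big(e+\frac t{nr}\Big)\Big)\qquad\text{for }3\le t\le n,
\]
where $c_a>0$ depends only on $a$.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:quantile} accounts for the first two terms. Since $D\ge a$, it also gives $\rho(t)\ge c\,at/n$ by Lemma~\ref{lem:omega}. Let $Q=Q_{P_0}$ be as in Theorem~\ref{thm:nec}. Then $Q(A)\le\KL(P_0\|Q)\le1700r$. The mixture $P=(1-\frac t{6n})P_0+\frac t{6n}P_1$ has $nH^2(P,P_0)\le t/3$. Hence
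\[
1700\rho(t)\ge\KL(P\|Q)\ge P(A)\ln\frac{P(A)}{eQ(A)}\ge\frac{at}{6n}\ln\frac{c\,at}{nr}.
\]
Adding a sufficiently large multiple of the bound $\rho(t)\ge c\,at/n$ gives the third term.
\end{proof}

\begin{remark}
Theorem~\ref{thm:fixed} depends both on convexity and on the choice of loss. Let $d=100n$, and for $v\in[-1,1]^d$ let $Q_v(i,z)=(1+zv_i/2)/(2d)$ on $\{1,\ldots,d\}\times\{\pm1\}$. Take at least $2^{d/8}$ sign vectors $v$ at pairwise Hamming distance at least $d/8$. Let $P_v$ output a label that names $v$ with probability $\eta\le1/2$, and a draw from $Q_v$ otherwise. With probability at least $e^{-2\eta n}$, the sample contains no label. By Fano's inequality, every estimator therefore has $H^2(P_v,\hat Q)\ge c$ with probability at least $\frac12e^{-2\eta n}$ for some $v$.

For $\eta=3/n$ and large $n$, the non-convex class $\{P_v\}$ has $r_n=\omega(7/n)=0$, but $r_n^*(e^{-7})\ge c$.

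For $\eta=n^{-1/2}$, consider the convex hull of this class under squared Hellinger loss. Summing the observed labels and dividing by $\eta n$ estimates the mean of $v$ with variance at most $1/(\eta n)$ per coordinate, so the minimax risk is $O(n^{-1/2})$. The analogue of $\omega(\eps)$ is at most $\eps$. Yet at $t=3\sqrt n$ the minimax rate is of constant order. So the Hellinger version of \eqref{eq:quantile} fails even for convex classes.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Mixtures of Arbitrary Densities}

\begin{corollary}
Let $\cP$ be the convex hull of $K$ arbitrary distributions, and let $n\ge K\ge2$. There is one estimator such that, for all $P\in\cP$ and all $\delta\le e^{-3}$, with probability at least $1-\delta$,
\[
\KL(P\|\hat Q)\le C\,\frac{K+\ln(1/\delta)\ln\ln(1/\delta)}n .
\]
\end{corollary}

\begin{proof}
A Hellinger ball of squared radius $\eps$ in $\cP$ is a compact convex set of dimension at most $K-1$. Let $Q$ be its centroid. By the Minkowski-Radon inequality, the ball contains $Q-(P-Q)/(K-1)$ whenever it contains $P$. This measure is non-negative, so $P\le KQ$. Now \eqref{eq:split} gives $\omega(\eps)\le32\eps\ln(eK)$.

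\citet{compton2026} show that $r_n\le CK/n$. With $t=\ln(1/\delta)$, Corollary~\ref{cor:free} thus gives a bound of order $(K+t\ln K+t\ln(e+t/K))/n$. It remains to note that $t\ln K\le t\ln t+K$.
\end{proof}

By Corollary~\ref{cor:freeLB}, or by \citet{mourtada2025}, this tail cannot be improved when the components have disjoint supports and $\ln(1/\delta)\le n$.

\subsection{Monotone Densities}

\begin{corollary}
Let $\cP$ consist of the non-increasing densities on $[0,1]$ that are bounded by $3$. Then
\[
r_n^*(e^{-t})\asymp n^{-2/3}+\frac tn\ln\Big(e\ln\frac{en}t\Big)\qquad\text{for }3\le t\le n.
\]
Among estimators that do not depend on $t$ and have error $O(n^{-2/3})$ at $t=3$, the optimal tail has the additional term $\frac tn\ln(e+tn^{-1/3})$.
\end{corollary}

\begin{proof}
It is classical that $R_n\asymp n^{-2/3}$. The lower bound follows from the $L_1$ rate $n^{-1/3}$ of \citet{birge1987} and Pinsker's inequality. For the upper bound, the functions $\sqrt p$ are covered by $e^{C/\eta}$ brackets of $L_2$-size $\eta$ \citep[Theorem~2.7.5]{vaart1996}. By \eqref{eq:split}, the normalized squares of the upper brackets form a KL cover of radius $C\eta^2$. Hence $R_n\le C(\eta^2+1/(n\eta))$ by \citet{yang1999}, and we take $\eta=n^{-1/3}$.

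By Corollaries~\ref{cor:free}, \ref{cor:quantile} and~\ref{cor:freeLB}, it now suffices to show that $\omega(\eps)\asymp\eps\ln(e\Lambda)$ for $0<\eps\le1$, where $\Lambda=\ln(e/\eps)$.

For the upper bound, let $H^2(P,P_0)\le\eps$. For $y\in(0,3]$, let $x(y)$ and $x_0(y)$ be the lengths of the intervals $\{p>y\}$ and $\{p_0>y/2\}$. On $(x_0(y),x(y))$ we have $(\sqrt p-\sqrt{p_0})^2\ge y/12$, so $x(y)\le x_0(y)+12\eps/y$. Integrating over $y$ gives $p\le2p_0+g$ almost everywhere, where
\[
g(z)=\int_0^3\mathbf 1\Big\{x_0(y)\le z\le x_0(y)+\frac{12\eps}y\Big\}\,\mathrm dy,\qquad
\int_0^1g\le\int_0^3\min\Big\{1,\frac{12\eps}y\Big\}\,\mathrm dy\le12\eps\Lambda .
\]
The function $g$ does not depend on $P$. The density $q$ proportional to $p_0+g/\Lambda$ satisfies $p\le26\Lambda q$ and $H^2(P,Q)\le C\eps$. So \eqref{eq:split} gives $\KL(P\|Q)\le C\eps\ln(e\Lambda)$.

For the lower bound, let $P_0$ be uniform on $[0,\frac12]$. For $1\le j\le M=\lfloor\log_2(2/\eps)\rfloor$, let $P_j=(1-\frac\eps2)P_0+\frac\eps2U_j$, where $U_j$ is uniform on $(\frac12,\frac12+2^{j-2}\eps]$. These distributions lie in $\cP$, within squared distance $\eps$ of $P_0$. Suppose that $\KL(P_j\|Q)\le w$ for $0\le j\le M$. Then $Q((\frac12,1])\le w$. The right halves $A_j$ of the intervals that define the $U_j$ are disjoint, so $Q(A_j)\le w/M$ for some $j$. Since $P_j(A_j)=\eps/4$,
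\[
w\ge\frac\eps4\ln\frac{\eps M}{4ew}\ge\frac\eps4\ln M-w .
\]
Thus $\omega(\eps)\ge\frac\eps8\ln M$. Together with Lemma~\ref{lem:omega}, this gives the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For convex classes, the achievable tails in KL divergence are determined by the rate at constant confidence and by the geometry of Hellinger balls. The effects first observed on the simplex, weak testing and the cost of not knowing $\delta$, are both instances of condition (B), and no further obstruction exists.

Our results have three main limitations. The estimators come from a minimax theorem, so they are not explicit, and their constants are very large. We assume that the model is well specified. Finally, convexity excludes logistic regression and independence excludes Markov chains, two settings proposed by \citet{hoeven2025}. The remark in Section~\ref{sec:lower} shows that an extension to non-convex classes will need some other structural assumption.

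\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
If $P$ is not absolutely continuous with respect to $Q$, then all three expressions in \eqref{eq:split} are infinite. Otherwise $\KL(P\|Q)=\int q\,\phi(p/q)$, where $\phi(x)=x\ln(x/e)+1\ge0$. The first inequality follows from $\phi(x)\ge x\ln_+(x/e)$.

For the second, if $x\le e$, then $\phi(x)\le(x-1)^2\le8(\sqrt x-1)^2$. If $x>e$, then $x\le8(\sqrt x-1)^2$, and so
\[
\phi(x)=x\ln\frac x{ea}+x\ln a+1\le x\ln_+\frac x{ea}+8\ln(ea)(\sqrt x-1)^2 .
\]
Integrating gives \eqref{eq:split}. For \eqref{eq:dom}, apply \eqref{eq:split} with $ab$ in place of $a$, and use
\[
T(p\|abq)\le T(ap'\|aq')=aT(p'\|q')\le a\KL(P'\|Q').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
Let $0\le\eps'<\min\{\eps,D\}$. Since $H^2$ is continuous along segments, there are $P,P_0\in\cP$ with $H^2(P,P_0)=\eps'$. Every $Q$ then satisfies $\eps'\le2\KL(P\|Q)+2\KL(P_0\|Q)$. This proves the first claim.

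For the second, fix $P_0$, and let $Q$ attain the infimum in \eqref{eq:omega} at $\eps$. Let $P\in\cP$ satisfy $H^2(P,P_0)\le2\eps$. Then $P'=(P+P_0)/2$ satisfies $H^2(P',P_0)\le\eps$, so $\KL(P'\|Q)\le\omega(\eps)$. By the first claim, $H^2(P,P_0)\le2\min\{\eps,D\}\le8\omega(\eps)$, and hence $H^2(P,Q)\le18\omega(\eps)$. Now \eqref{eq:dom} gives
\[
\KL(P\|Q)\le(2+14\cdot18)\,\omega(\eps)\le2^8\omega(\eps).
\]
Thus $\omega(2\eps)\le2^8\omega(\eps)$. Apply this $\lceil\log_2a\rceil$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:undo}]
Let $g$ be the density of $S$, and let $z_v=vp+(1-v)q$. For $x\in(0,1)$, Taylor's formula with integral remainder gives
\[
\KL\big(P^{(x)}\|Q^{(x)}\big)=x^2\int\!\!\int_0^1\frac{(1-v)(p-q)^2}{xz_v+(1-x)g}\,\mathrm dv .
\]
Since $\lambda z_v+(1-\lambda)g\le\beta^{-1}\big((1-\beta)z_v+\beta g\big)$, it follows that
\[
L:=\KL\big(P^{(1-\beta)}\|Q^{(1-\beta)}\big)\le\frac1{\lambda^2\beta}\KL\big(P^{(\lambda)}\|Q^{(\lambda)}\big).
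\]
By convexity, $H^2(P,P^{(1-\beta)})\le\beta\KL(P\|S)$, and so $H^2(P,Q^{(1-\beta)})\le2\beta\KL(P\|S)+2L$. Because $P\le2P^{(1-\beta)}$, \eqref{eq:dom} now gives
\[
\KL\big(P\|Q^{(1-\beta)}\big)\le2L+14\big(2\beta\KL(P\|S)+2L\big)=30L+28\beta\KL(P\|S).\qedhere
\]
\end{proof}

\end{document}
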